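# A Short Proof of the Corrected Regret Bound for Fair Distributed Cooperative Bandit Learning on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC-ULCB algorithm of Chen, Cai, Zhang and Yu lets networked servers learn the best sensors and share them fairly. Its main theorem bounds the expected number of incorrect selections of each sensor. In this paper, we show that this inequality is false as stated, and we give a short, self-contained proof of a corrected one. The corrected bound has a smaller leading constant and one extra term that does not depend on the horizon. On every instance, it implies the original inequality for all sufficiently large horizons. The proof needs no case analysis and cites only Hoeffding's lemma.

## I. Introduction

Edge servers in an Internet of Things system must discover which sensors deliver data fastest. They can talk only to their neighbors, and they should share the good sensors evenly. Chen, Cai, Zhang and Yu [1] model this task as a multiplayer multi-armed bandit with $M$ servers and $N$ sensors, and propose the DC-ULCB algorithm. Their reward and fairness guarantees both rest on [1, Theorem 2]. In the notation recalled below, it asserts that the incorrect selections of any sensor $i$ satisfy

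$$\sum_{k=1}^M\mathbb E[\tilde m_i^k(T)]\le Z:=\frac{8\ln MT}{\Delta_{\min}^2}+M\epsilon_g+\frac{2\pi^2}{3M^3}+1. \tag{1}$$

The proof in [1] distinguishes whether the selected sensor is better or worse than its target, and splits the first case again. It then derives two three-way alternatives and sums over pairs of sample counts. It also applies Hoeffding's inequality to a server's estimate as though it were a plain average, although its weights are in general unequal.

We do not prove (1) for all instances and horizons, because it does not hold in that generality. Our contributions are as follows.

(i) We prove (1) with $7.5$ in place of $8$ and an explicit additive term independent of $T$ (Theorem 1). The algorithm is unchanged, the network is arbitrary, and tied means are allowed. This gives (1) itself on every instance beyond an explicit horizon, and at every horizon under an explicit condition.

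(ii) We replace the case analysis by one observation: *the confidence interval of the selected sensor contains the target mean*. A short double count handles the unequal weights.

(iii) We show that a correction is necessary. A small example violates (1). A second one (Theorem 2) has distinct means and exceeds $Z$ by an arbitrarily large factor.

Sec. II reviews related work and Sec. III describes the model. Sec. IV presents the algorithm and its analysis, Sec. V gives the counterexamples, and Sec. VI concludes. Appendices A and B contain the whole proof of Theorem 1. Appendix C is needed only for the second counterexample.

## II. Related Work

The three-way alternative comes from the analysis of UCB1 in [2]. Gai and Krishnamachari [3] introduce the rule that selects the smallest lower confidence bound (LCB) among the arms with the $h$ largest upper confidence bounds (UCBs). They also introduce the case analysis that [1] follows.

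The closest work is that of Landgren, Srivastava and Leonard [4], who combine this rule with running consensus. The index $\epsilon_g$, the count estimate in Lemma 1(a), and the use of exponential moments for consensus estimates all appear there. Martínez-Rubio, Kanade and Rebeschini [5] exploit the fact that only recent samples are badly weighted. Both works deal with unequal weights inside the algorithm: [4] enlarges the confidence radius, and [5] withholds samples until they have mixed. DC-ULCB does neither, so we instead count the rounds in which the weights matter.

In game-tree search, Kaufmann and Koolen [6] use the fact that the interval of a sampled leaf contains the values of its ancestors; see also [7]. Our Lemma 3 is the analogue of that idea for the rule of [3].

## III. Model Description

There are $M$ servers and $N>M$ sensors. In round $t$, server $k$ selects a sensor $i^k(t)$ and observes its data rate, even if a collision occurs. The rates $a_i^k(t)\in[0,1]$ are independent across rounds and servers. Their means are $\mu_1\ge\dots\ge\mu_N$, not all equal, and

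$$\Delta_{\min}=\min\{|\mu_i-\mu_j|:\mu_i\ne\mu_j\}.$$

The servers communicate through a symmetric, nonnegative, doubly stochastic matrix $S$. Its eigenvalues satisfy $\lambda_1=1$ and $|\lambda_q|<1$ for $q\ge2$. We write

$$J=\frac{\mathbf 1\mathbf 1^\top}{M},\qquad \epsilon_g=\sqrt M\sum_{q=2}^M\frac{|\lambda_q|}{1-|\lambda_q|}.$$

Let $y^k$ be the sum of $\mu_{i^k(t)}$ over the rounds $t\le T$ in which server $k$ does not collide, and let $\bar y$ be the average of the $y^k$. The reward regret and the fairness regret are

$$\mathrm{RR}_T=T\sum_{h=1}^M\mu_h-\sum_{k=1}^My^k,\qquad \mathrm{FR}_T=\sum_{k=1}^M|y^k-\bar y|.$$

## IV. Algorithm and Analysis

### A. Initialization Scheme

An initialization scheme gives the servers distinct ranks $h_0^k\in\{1,\dots,M\}$. As in the proof in [1], the analysis starts after this scheme has succeeded and treats these ranks as given. The rank of server $k$ in round $t$ is

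$$h^k(t)=((h_0^k+t)\bmod M)+1.$$

In each round $t\le N$, server $k$ selects sensor $((h_0^k+t)\bmod N)+1$. We call these rounds the *sweep*.

### B. Running Consensus for Data Rate Estimation

Let $p_j^k(t)$ be the indicator of $i^k(t)=j$. Starting from zero, the servers update

$$\hat n_j^k(t)=\sum_lS_{kl}\big(\hat n_j^l(t-1)+p_j^l(t)\big),\qquad \hat g_j^k(t)=\sum_lS_{kl}\big(\hat g_j^l(t-1)+p_j^l(t)a_j^l(t)\big).$$

For $t\ge N$, the estimate and its confidence radius are

$$\hat\mu_j^k(t)=\frac{\hat g_j^k(t)}{\hat n_j^k(t)},\qquad C_j^k(t)=\sqrt{\frac{2\ln Mt}{M\hat n_j^k(t)}}.$$

The algorithm presupposes $\hat n_j^k(t)>0$, which holds, for example, if $S$ has a positive diagonal.

Number the selections of sensor $j$ chronologically as $r=1,2,\dots$, ordering simultaneous ones by server. Let $n_j(t)$ be their number up to round $t$, and let $a_r$ be the rate observed in selection $r$. If server $l$ makes selection $r$ in round $\tau\le t$, its *weight* at the pair $(k,t)$ is

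$$w_r=M(S^{t-\tau+1})_{kl}\in[0,M].$$

Unrolling the updates gives

$$M\hat n_j^k(t)=\sum_{r\le n_j(t)}w_r,\qquad M\hat g_j^k(t)=\sum_{r\le n_j(t)}w_ra_r.$$

A plain average would have all weights equal to $1$. We therefore set

$$D_j^k(t)=\sum_{r\le n_j(t)}|w_r-1|,\qquad x=20M^2\epsilon_g,\qquad \rho=\sqrt{7/8}.$$

At a pair $(k,t)$ with $t\ge N$, we call sensor $j$

- *balanced* if $20M\,D_j^k(t)\le n_j(t)$;
- *accurate* if $|\hat\mu_j^k(t)-\mu_j|\le\rho\,C_j^k(t)$.

**Lemma 1.** *For every sensor $j$, on every sample path:*

*(a) $|M\hat n_j^k(t)-n_j(t)|\le D_j^k(t)\le M\epsilon_g$ for all $k$ and $t$;*

*(b) $j$ is unbalanced at no more than $x\ln(1+2x)$ pairs $(k,t)$.*

**Lemma 2.** *For each $j$, $k$ and $t\ge N$, the probability that $j$ is balanced but inaccurate at $(k,t)$ is at most $2(Mt)^{-2}$.*

Both lemmas are proved in Appendix A.

### C. DC-ULCB Algorithm

In round $t+1>N$, server $k$ computes, for every sensor $j$,

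$$U_j=\hat\mu_j^k(t)+C_j^k(t),\qquad L_j=\hat\mu_j^k(t)-C_j^k(t).$$

With $h=h^k(t+1)$, it forms the set $\mathcal R$ of the $h$ sensors with the largest $U_j$. It then selects a sensor $i\in\mathcal R$ with the smallest $L_i$. Ties are broken arbitrarily.

The selection is *incorrect* if $\mu_i\ne\mu_h$, which for distinct means says $i\ne h$. As in the proof in [1], all selections in the sweep also count as incorrect. We write $\tilde m_i^k(T)$ for the number of incorrect selections of $i$ by server $k$ up to round $T$.

**Lemma 3.** *If $L_j\le\mu_j\le U_j$ for all $j$, then the selected sensor satisfies $L_i\le\mu_h\le U_i$.*

*Proof.* The sensors $1,\dots,h$ have UCB at least $\mu_h$. Hence so does every member of $\mathcal R$, including $i$. Since $|\mathcal R|=h$, it contains some $j\ge h$, and $L_i\le L_j\le\mu_j\le\mu_h$. ∎

### D. Regret Analysis

The three lemmas give the corrected theorem, which is proved in Appendix B.

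**Theorem 1.** *Let $\Gamma=M+Nx\ln(1+2x)$, where $x=20M^2\epsilon_g$. For every sensor $i$ and every horizon $T$, DC-ULCB satisfies*

$$\sum_{k=1}^M\mathbb E[\tilde m_i^k(T)]\le Z':=\frac{7.5\ln MT}{\Delta_{\min}^2}+M\epsilon_g+\frac{2\pi^2}{3M^3}+1+\Gamma. \tag{2}$$

*In particular, (1) holds whenever $\ln MT\ge2\Gamma\Delta_{\min}^2$.*

If $M\ge2$ and $\Gamma\Delta_{\min}^2\le1$, then (1) holds at every horizon. Indeed, $T>N$ gives $\ln MT>2$, and for $T\le N$ the count is at most $M\le\Delta_{\min}^{-2}\le Z$.

Distinct means have $\Delta_{\min}\le1/(N-1)$. For such means, this condition covers every fixed network with sufficiently many sensors. It also covers exact averaging, $S=J$, where the estimates really are plain averages.

Logarithmic regret bounds follow. Suppose that $\mu_1>\dots>\mu_{M+1}$, and let $Q$ count the selections that are incorrect or collide. A correct selection that collides can be charged, injectively, to an incorrect selection of the same sensor $i\le M$ in that round. Thus $\mathbb E Q\le(N+M)Z'$.

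Every selection not counted by $Q$ earns $\mu_{h^k(t)}$. Since the ranks rotate, the totals $\sum_{t\le T}\mu_{h^k(t)}$ of any two servers differ by less than $M$. Therefore

$$\mathbb E[\mathrm{RR}_T]\le(N+M)Z',\qquad \mathbb E[\mathrm{FR}_T]\le2(N+M)Z'+M^2.$$

## V. Counterexamples

We first refute (1) directly. Take $M=100$, $N=T=101$ and $S=J$, with $\mu_1=\dots=\mu_{100}=1$ and $\mu_{101}=0$. Then $\Delta_{\min}=1$, $\epsilon_g=0$ and $Z<75$. Sensor $101$ is incorrect for every rank, and the sweep selects it $100$ times, whatever the initial ranks.

That example accounts for the term $M$ in $\Gamma$. The next result shows that excluding ties, ignoring the sweep and enlarging the constants would still not repair (1).

**Theorem 2.** *Fix an integer $d\ge10$. Let $M$ be even and sufficiently large, let $N=M^d$, and let the initial ranks be given. There are a matrix $S$ with positive entries, rate distributions with distinct means, a horizon $T$ and a sensor $i$ such that the expected number of incorrect selections of $i$ after the sweep is at least $M^{d-9}Z$.*

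The proof is in Appendix C. Its matrix $S$ is chosen after the ranks, consistent with [1], where the communication protocol is set up after initialization. We make no claim about (1) for distinct means when it is averaged over ranks drawn independently of $S$, beyond what Theorem 1 gives.

## VI. Conclusion

The analysis of DC-ULCB reduces to three facts. Unbalanced estimates occur boundedly often, balanced estimates concentrate, and the selected interval contains the target mean. They give the logarithmic guarantee of [1] with a smaller leading constant. The additive constant stated there is too small in general, and Theorem 1 supplies a valid one.

## References

[1] Z. Chen, K. Cai, J. Zhang, and Z. Yu, "Fair distributed cooperative bandit learning on networks for intelligent Internet of Things systems (technical report)," arXiv:2403.11603, 2024.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

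[3] Y. Gai and B. Krishnamachari, "Decentralized online learning algorithms for opportunistic spectrum access," arXiv:1104.0111, 2011.

[4] P. Landgren, V. Srivastava, and N. E. Leonard, "Distributed cooperative decision making in multi-agent multi-armed bandits," *Automatica*, vol. 125, 109445, 2021.

[5] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," in *Proc. NeurIPS*, 2019.

[6] E. Kaufmann and W. M. Koolen, "Monte-Carlo tree search by best arm identification," arXiv:1706.02986, 2017.

[7] R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller, "Structured best arm identification with fixed confidence," arXiv:1706.05198, 2017.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

## Appendix A. Proofs of Lemmas 1 and 2

We abbreviate $n=n_j(t)$, $\hat n=\hat n_j^k(t)$ and $D=D_j^k(t)$.

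*Proof of Lemma 1.* Let $\lambda=\max_{q\ge2}|\lambda_q|$, with $\lambda=0$ if $M=1$. Each row of $S^s-J$ has Euclidean norm at most $\lambda^s$, hence $\ell_1$ norm at most $\sqrt M\lambda^s$. So for every $k$,

$$\sum_{s\ge1}\sum_{l=1}^M|M(S^s)_{kl}-1|\le M\epsilon_g. \tag{3}$$

This gives (a). Since $S$ is symmetric, (3) also shows that, for a fixed selection $r$, the sum of $|w_r-1|$ over all pairs $(k,t)$ is at most $M\epsilon_g$.

At an unbalanced pair we have $n<20MD\le x$, and

$$1<\frac{20MD}{n}\le20M\sum_{r\le n}\frac{|w_r-1|}{r}.$$

Sum this over the unbalanced pairs. Only selections $r\le x$ occur, so the number of such pairs is at most

$$20M\cdot M\epsilon_g\sum_{1\le r\le x}\frac1r\le x\ln(1+2x).$$

The last step uses $\frac1r\le\ln\frac{2r+1}{2r-1}$. ∎

*Proof of Lemma 2.* Fix $j,k,t$ and put

$$Y=\sum_{r\le n}w_r(a_r-\mu_j)=M\hat n\,\big(\hat\mu_j^k(t)-\mu_j\big),\qquad V=\sum_{r\le n}w_r^2.$$

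Hoeffding's lemma [8] states that $\mathbb E e^{\theta(a-\mathbb Ea)}\le e^{\theta^2/8}$ for a random variable $a\in[0,1]$ and any real $\theta$. The term of server $l$ in round $\tau$ has a nonrandom weight, and its presence is decided before that round's rates are drawn. Applying the lemma conditionally to rounds $t,t-1,\dots,1$ gives $\mathbb E e^{\theta Y-\theta^2V/8}\le1$. For $y,v>0$, Markov's inequality with $\theta=\pm4y/v$ then yields

$$\Pr(|Y|\ge y,\ V\le v)\le2e^{-2y^2/v}. \tag{4}$$

If $j$ is balanced, then $M\hat n\ge n-D\ge0.95n$. Since $w_r^2-1\le2M|w_r-1|$, we also have $V\le n+2MD\le1.1n$. If $j$ is moreover inaccurate, then

$$Y^2>\tfrac74M\hat n\ln Mt\ge1.65\,n\ln Mt.$$

For each of the at most $Mt$ possible values of $n$, (4) bounds the probability of this event by $2(Mt)^{-3}$. ∎

## Appendix B. Proof of Theorem 1

Call a pair $(k,t)$ *good* if all sensors are accurate there. Suppose that $(k,t)$ is good and that server $k$ selects $i$ incorrectly in round $t+1\le T$. By Lemma 3,

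$$\Delta_{\min}\le|\mu_i-\mu_h|\le(1+\rho)\,C_i^k(t).$$

Since $2(1+\rho)^2<7.5$, Lemma 1(a) gives

$$n_i(t)\le M\hat n_i^k(t)+M\epsilon_g\le W:=\frac{7.5\ln MT}{\Delta_{\min}^2}+M\epsilon_g.$$

This selection is therefore among the first $W+M$ selections of $i$. So are the selections of $i$ in the sweep.

Each remaining incorrect selection comes from a different pair that is not good. By Lemmas 1(b) and 2, the expected number of such pairs is at most

$$Nx\ln(1+2x)+\sum_{t\ge N}\frac{2MN}{(Mt)^2}.$$

The last sum is at most

$$\frac{2N}{M(N-1)}\le\frac{2(M+1)}{M^2}\le1+\frac{2\pi^2}{3M^3}.$$

Here the middle expression is below $1$ for $M\ge3$, and $M=1,2$ are checked directly. Adding $W+M$ proves (2). ∎

*Remark.* The theorem also holds with $\Gamma=M+e^x$, which, like $Z$, does not involve $N$. An inaccurate sensor has $\rho C_j^k(t)<1$, so $M\hat n>\frac74\ln Mt$. An unbalanced one has $M\hat n\le n+D\le1.05x$. Together these force $Mt<e^x$, which leaves fewer than $e^x$ pairs $(k,t)$.

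## Appendix C. Proof of Theorem 2

We let pairs of servers almost swap their estimates in every round, so that some estimates are only ever used at even ranks. An overestimated sensor can then stay in first place for a long time without being sampled again. All asymptotic notation refers to $M\to\infty$ with $d$ fixed.

**The instance.** Label the servers so that $h_0^k=k$. Let $P$ be the permutation, and also its matrix, that swaps $2q-1$ and $2q$ for each $q\le M/2$. Set

$$H=N^4,\quad \gamma=\frac1H,\quad T=5NH,\quad \kappa=\frac1{10MN},\quad S=(1-\gamma)P+\gamma J.$$

The nontrivial eigenvalues of $S$ are $\pm(1-\gamma)$, so $\epsilon_g\le M^{3/2}H$.

Write $c(t)=\sqrt{2\ln(Mt)/M}$, so that each radius equals $c(t)/\sqrt{\hat n}$. On $[N,T]$ we have $2M^{-1/2}\le c(t)=o(1)$ and $c'(t)=1/(Mt\,c(t))$. Hence $c$ grows by at least $2\kappa$ in any $H$ rounds.

Sensors $1,\dots,M$ have constant rates. We take $\mu_1=0.3$ and $\mu_M=0.1$, with $\mu_2,\dots,\mu_{M-1}$ equally spaced from $0.2$ down to $0.15$. Each sensor $v>M$ is a *decoy*. Its rate is $1$ with probability $M^{-2}$, and otherwise it is

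$$b_v=0.1-\sqrt{2/3}\;c(t_v),\qquad\text{where } t_v=4vH.$$

Thus $b_v=0.1-o(1)$ and $b_v\le0.1-M^{-1/2}$. All means are distinct and $\Delta_{\min}\ge\kappa$, so

$$Z\le2M^{5/2}H. \tag{5}$$

**Step 1: following the estimates.** Let *track* $k$ consist of the estimates held by server $P^t(k)$ at time $t$. The matrix $P$ commutes with $S$, and $PS=(1-\gamma)I+\gamma J$. So in each round a track selects from its own estimates, adds its own observation, and moves a fraction $\gamma$ toward the average of all tracks.

A selection in round $\tau$ therefore contributes $\beta+(1-\beta)/M$ to $\hat n(t)$ on its own track, and $(1-\beta)/M$ on every other track, where $\beta=(1-\gamma)^{t-\tau+1}$.

The quantity $P^{t-1}(k)+t$ increases alternately by $0$ and $2$. Hence the rank of a track has constant parity, and we call the track *even* or *odd* accordingly. In any $M$ consecutive rounds, it takes each rank of its parity twice. In the sweep, it selects each sensor of its parity twice and no other sensor.

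During the next $N/2$ rounds, a sensor that the track has not yet selected has $0<\hat n=O(\gamma N)$, so its radius tends to infinity. A sensor that the track has selected has $\hat n\ge1/2$ and radius $o(1)$. Sensors of the first kind have the largest UCBs and the smallest LCBs, so the track selects each of them once.

At time $t_0=3N/2$, every sensor has thus been selected $3M/2$ times. From then until $T$, all counts $\hat n$ are at least $1/2$ and all radii are $o(1)$.

**Step 2: decoys are rarely selected.** Draw the rates of each decoy in advance and use them in order of selection. Call a decoy $v$ *lucky* if $v$ is even, its first $3M/2$ rates equal $b_v$, and its next rate equals $1$. With probability $1-o(1)$, both of the following hold:

- At least $N/(3M^2)$ decoys are lucky. This follows from Chebyshev's inequality, since the even decoys are independently lucky with probability $(1-o(1))M^{-2}$.
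- No decoy has more than $M^{1/4}$ ones among its first $M^2$ rates. The failure probability is at most $N/\lfloor M^{1/4}\rfloor!$.

We work on this event. We claim that $\hat n_v\le M$ for every decoy on every track up to time $T$. Summing over the tracks then gives $n_v\le M^2$.

The claim holds up to time $t_0$. Suppose that it holds at time $t\ge t_0$. On a track with $\hat n_v>M-1$,

$$U_v\le b_v+\frac{M^{1/4}}{M-1}+\frac{c(T)}{\sqrt{M-1}}=b_v+o(M^{-1/2})<0.1.$$

Sensors $1,\dots,M$ have UCB at least $0.1$, so this track does not select $v$. The claim therefore holds at time $t+1$.

**Step 3: each lucky decoy causes many errors.** We show that, for lucky $v$, at least $H/M^3$ incorrect selections occur in the rounds $(t_v-H,\,t_v+3H]$. These windows are disjoint.

Let $\sigma$ be the first round in $(t_0,T]$ in which $v$ is selected, with $\sigma=T+1$ if there is none. For $t_0\le t<\sigma$, every track has $\hat\mu_v=b_v$ and $U_v<0.15$. So the selection in round $\sigma$ can only be made at rank $M$, and hence by a single even track. On an even track, for these $t$,

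$$\hat n_v(t)=\tfrac32+\tfrac12(1-\gamma)^t+O(\gamma N).$$

Both $\gamma N$ and $(1-\gamma)^{t_v-H}$ are $o(\kappa)$. By the definition of $b_v$, an even track therefore has $U_v<0.1$ if $t\le t_v-H$, and $U_v\ge0.1+\kappa$ if $t\ge t_v+H$. In particular, $\sigma>t_v-H$.

*Case 1: $\sigma>t_v+2H$.* Consider the $H$ selections at rank $M$ in the rounds $(t_v+H,\,t_v+2H]$. Suppose that one of them is correct, so that sensor $M$ is selected. If $v\notin\mathcal R$, then $U_M\ge U_v\ge0.1+\kappa$. If $v\in\mathcal R$, then $L_M\le L_v\le0.1-\kappa$. Either way $C_M\ge\kappa$, so $\hat n_M\le\kappa^{-2}$.

Each earlier selection of sensor $M$ by the same track in this period contributes at least $(1-\gamma)^H\ge1/4$ to $\hat n_M$. Hence at most $M(4\kappa^{-2}+1)=o(H)$ of the $H$ selections are correct.

*Case 2: $\sigma\le t_v+2H$.* The selecting track observes the rate $1$, after which it has

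$$L_v=\frac{1.5\,b_v+1}{2.5}+o(1)=0.46+o(1).$$

Let $\Lambda$ be the largest LCB on this track. While $\Lambda>0.3$, it is attained only by decoys. The track has rank at least $2$ and selects the smallest LCB in $\mathcal R$. So in each round it leaves some decoy attaining $\Lambda$ unselected.

By Step 2, this decoy's $\hat g$ and $\hat n$ on the track change by at most $\gamma M$ in that round. Also $\hat n\ge1/2$, and $c$ changes by at most $\gamma$. Thus $\Lambda$ falls by at most $O(\gamma M)$ per round, and it stays above $0.4$ for the next $H/M^2$ rounds.

In these rounds, a decoy and sensor $1$ both have a larger UCB than $U_2=0.2+o(1)$. The track therefore selects incorrectly whenever its rank is $2$, which happens at least $H/M^3$ times.

**Step 4: the total.** With probability $1-o(1)$, at least $NH/(3M^5)$ incorrect selections occur after the sweep, and at most $NM^2$ of them are selections of decoys. So some sensor $i\le M$ has at least $NH/(4M^6)$ such selections in expectation. By (5), for large $M$,

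$$\frac{NH}{4M^6}\ge\frac{NZ}{8M^{17/2}}\ge M^{d-9}Z.\qquad∎$$
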